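# Neighborly Embeddings of Manifolds in Linear Dimension: From Attention Kernels to Perles' Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedded manifold is $k$-neighborly if any $k$ of its points form the exact contact set of a supporting hyperplane. In 1982 Perles asked for the least dimension $m(k,d)$ of a Euclidean space containing a $k$-neighborly $d$-manifold. The known lower and upper bounds have orders $kd$ and $k^2d$. We determine the order of growth by proving
$$k(d+1)\le m(k,d)\le 3k(d+1).$$
A supporting hyperplane can be read as an attention score that produces a Gaussian-type kernel with $k$ centers. We build this score from a large positional mask and a data term, a form that also appears in the exact realization of kernel regression by attention due to Shen, Hsu, Lai and Liao. The method also embeds every compact $d$-manifold $k$-neighborly in dimension $2k(2d+1)$. Finally, it shows that $(2k+1)(d+1)$ moments identify every $k$-atomic positive measure among all positive measures, which is asymptotically optimal.

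## 1 Introduction

The moment curve $\gamma(t)=(t,t^2,\dots,t^{2k})$ has a supporting hyperplane through any $k$ of its points, because $\prod_{j\le k}(t-t_j)^2$ is nonnegative and affine in $\gamma(t)$. This fact underlies cyclic polytopes and the recovery of sparse positive measures from their moments.

Perles asked what happens when the curve is replaced by a $d$-dimensional manifold. A dimension count gives a lower bound of order $kd$. Kalai and Wigderson (2008) proved $m(k,d)\le 2k(k-1)d$ for $k\ge2$, which is the best upper bound known to us. This left open whether the dependence on $k$ is linear or quadratic.

The question can be phrased in terms of attention. Shen et al. (2025) showed that a transformer can reproduce Gaussian kernel regression on a manifold exactly, by passing the score $-\|x-s\|^2/h^2$ to a softmax. This score peaks at one point $s$. Perles' problem asks for the least key dimension in which a score can peak at any $k$ prescribed points.

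Our construction resembles the mechanism of that paper's Interaction Lemma. There, a large positional term suppresses every token except the selected ones, so that a data term matters only on those tokens. We look for scores $-F$ with
$$F=\lambda P+G,\qquad \lambda\text{ large}.\tag{1}$$
The mask $P\ge0$ vanishes at the $k$ centers. We also allow it to vanish at finitely many other points, which makes it much cheaper to build. The data term $G$ then removes these extra zeros. Our main result is
$$k(d+1)\le m(k,d)\le 3k(d+1)\qquad\text{for all }k,d\ge1.\tag{2}$$
The contributions are as follows.

- **Perles' Problem up to a Factor of Three.** The upper bound in (2) is attained by a polynomial embedding of $\mathbb R^d$. Hence $m(k,d)=\Theta(kd)$, uniformly in both parameters.
- **Head Dimension Is Governed by Intrinsic Dimension.** On any compact $d$-manifold, one attention head of dimension $2k(2d+1)$ realizes Gaussian-type kernels with any $k$ centers. The ambient dimension, bandwidth and prompt length play no role, and dimension $k(d+1)$ is necessary.
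- **Asymptotically Optimal Recovery of Positive Measures.** The number of moments needed to identify $k$-atomic positive measures on a compact $d$-manifold is, in the worst case, $(2+o(1))kd$ as $k,d\to\infty$.

**Organization.** Section 2 collects background and Section 3 states the problem. Section 4 relates it to attention. Section 5 gives the theorems, and Section 6 outlines the main proof. Sections 7 and 8 discuss earlier work and what remains open. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\alpha(n)$ for the number of ones in the binary expansion of $n$. The polynomials of degree at most $R$ on the ambient Euclidean space form $\Pi_R$. "Almost every" refers to Lebesgue measure on their coefficients.

## 2 Preliminaries

**Manifolds and Attention.** Manifolds are second countable, have no boundary and have dimension $d\ge1$. Let $\Phi:\mathcal M\to\mathbb R^m$ be a key map, $q\in\mathbb R^m$ a query and $h>0$ a bandwidth. On a prompt $(x_i,y_i)_{i\le n}$, a softmax head of dimension $m$ returns
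$$\frac{\sum_i \exp(\langle q,\Phi(x_i)\rangle/h^2)\,y_i}{\sum_i \exp(\langle q,\Phi(x_i)\rangle/h^2)}.\tag{3}$$

**Results from Topology.** Apart from invariance of domain, we quote three results. None of the three is needed for (2).

- **(T1)** (Ostrand, 1965, extending Kolmogorov, 1957.) Let $\mathcal M$ be a compact metric space of covering dimension at most $d$. There are continuous $\varphi_1,\dots,\varphi_{2d+1}:\mathcal M\to\mathbb R$ such that every continuous function on $\mathcal M$ equals $\sum_a f_a\circ\varphi_a$ for some continuous $f_a$.
- **(T2)** (Chisholm, 1979; see Blagojević et al., 2021.) Let $d$ be a power of two. Suppose a continuous map $\mathbb R^d\to\mathbb R^N$ sends any $r$ distinct points to linearly independent vectors. Then $N\ge d(r-\alpha(r))+\alpha(r)$.
- **(T3)** (Thom, 1952.) Suppose a compact smooth $n$-manifold embeds topologically in $\mathbb R^N$ and its dual Stiefel–Whitney class $\bar w_j$ is nonzero. Then $N\ge n+j$.

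## 3 Neighborly Embeddings of Manifolds

**Problem Setup.**

**Definition 1.** A continuous map $\Phi:\mathcal M\to\mathbb R^m$ is *$k$-neighborly* if every $S\subset\mathcal M$ with $1\le|S|\le k$ has a *certificate*: a function $F=b-\langle q,\Phi\rangle$ that is nonnegative on $\mathcal M$ and has zero set exactly $S$.

For infinite $\mathcal M$ it is equivalent to ask this only when $|S|=k$, since the sum of two certificates certifies the intersection. Perles' number $m(k,d)$ is the least $m$ for which some $d$-manifold has a $k$-neighborly embedding in $\mathbb R^m$.

**Definition 2.** A continuous map $U:\mathcal M\to\mathbb R^N$ is *$k$-identifying* if $\int U\,d\nu=\int U\,d\mu$ implies $\nu=\mu$. Here $\mu$ is any finite nonnegative measure supported on at most $k$ points, and $\nu$ is any finite nonnegative Borel measure that integrates $U$.

**Positional Keys.** Given continuous functions $\varphi_a:\mathcal M\to\mathbb R$, called *positions*, we place the blocks $\gamma(\varphi_a(x))\in\mathbb R^{2k}$ in the key. For $|S|\le k$, define
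$$p_a(t)=\prod_{\tau\in\varphi_a(S)}(t-\tau),\qquad P_S(x)=\sum_a p_a(\varphi_a(x))^2.\tag{4}$$
Each distinct value $\tau$ is used once, so $p_a$ has simple roots. The *mask* $P_S$ is affine in the key, and its zero set is
$$Z_S=\{x:\ \varphi_a(x)\in\varphi_a(S)\text{ for every }a\}\supseteq S.$$
We call the points of $Z_S\setminus S$ *spurious*.

## 4 Bridging Attention to Neighborliness

**Certificates as Kernels.** Softmax ignores additive constants. For a certificate $F=b-\langle q,\Phi\rangle$, the head (3) is therefore exactly the kernel estimator
$$\frac{\sum_i e^{-F(x_i)/h^2}y_i}{\sum_i e^{-F(x_i)/h^2}}.\tag{5}$$
Taking $\Phi(x)=(x,\|x\|^2)$ and $F(x)=\|x-s\|^2$ gives the Gaussian estimator of Shen et al. (2025).

**Proposition 1.** *A continuous map $\Phi$ is $k$-neighborly if and only if every $S$ with $1\le|S|\le k$ admits a query with the following property. On every finite prompt of distinct points containing $S$, the attention weights converge to the uniform distribution on $S$ as $h\to0$.*

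*Proof.* The limit is uniform on the prompt points of maximal score, so a certificate supplies such a query. Conversely, the prompts $S\cup\{x\}$ show that the score is constant on $S$ and strictly smaller elsewhere. ∎

**Constructing a Score from a Mask and a Data Term.** The Interaction Lemma of Shen et al. (2025) concerns finitely many positions, so its mask is bounded away from zero on the unwanted tokens. A manifold has no such gap near the centers. We compensate by requiring the data term to vanish there as fast as the mask does.

**Lemma 1 (Masking Lemma).** *Let $P\ge0$ and $G$ be continuous functions on a metric space. Suppose $Z=\{P=0\}$ is finite, and let $S\subseteq Z$. Assume that*

1. *$G>0$ on $Z\setminus S$;*
2. *$|G|\le CP$ on an open neighborhood of $S$, and also outside some compact set.*

*Then, for all large $\lambda$, the function $F=\lambda P+G$ satisfies $F\ge P$ and has zero set exactly $S$.*

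The proof is in Appendix B.1.

**Remark 1 (Universality).** In all our constructions the key map is fixed once. Only the query depends on $S$.

## 5 Dimension Bounds

Our main theorem determines Perles' number up to a factor of three.

**Theorem 1.** *For all $k,d\ge1$,*
$$k(d+1)\le m(k,d)\le 3k(d+1).$$
*The upper bound is attained by a polynomial embedding of $\mathbb R^d$. If $d$ is a power of two, then also $m(k,d)\ge 2kd-(d-1)\alpha(k)$.*

The new part is the upper bound. It is smaller than $2k(k-1)d$ whenever $k\ge4$ and $d\ge2$. The lower bounds follow from classical arguments about regular maps.

Perles asked only for one manifold of each dimension. A bound of the same order holds for every compact manifold.

**Theorem 2.**

*(a) Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-manifold. For almost every $\varphi_1,\dots,\varphi_{2d+1}\in\Pi_{2k-1}$, the map*
$$\Phi=(\gamma\circ\varphi_1,\dots,\gamma\circ\varphi_{2d+1}):\mathcal M\to\mathbb R^{2k(2d+1)}$$
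*is a smooth $k$-neighborly embedding. Each $S$ has a certificate satisfying*
$$c_S\operatorname{dist}(x,S)^2\le F(x)\le C_S\operatorname{dist}(x,S)^2\quad\text{on }\mathcal M,\tag{6}$$
*with $c_S,C_S>0$.*

*(b) Every compact metric space of covering dimension at most $d$ has a $k$-neighborly embedding in $\mathbb R^{2k(2d+1)}$.*

By (6), the kernel in (5) lies between two Gaussians in the distance to $S$. Positions with independent Gaussian coefficients work almost surely, so choosing the keys requires no knowledge of $\mathcal M$ beyond its dimension.

For the identification of measures we also obtain the leading constant.

**Theorem 3.** *Every compact smooth $d$-manifold in $\mathbb R^D$ has a polynomial $k$-identifying map into $\mathbb R^N$ with*
$$N=(2k+1)(d+1).$$
*In the other direction:*

- *If $d$ is a power of two, every $d$-manifold requires $N\ge 2kd-(d-1)\alpha(k)+1$.*
- *For each $d\ge2$, some compact connected $d$-manifold requires $N\ge 2kd-k(2+\log_2d)$.*

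## 6 Roadmap for the Proof of Theorem 1

**From the Manifold to a Grid.** We use the $d$ coordinates as positions, at a cost of $2kd$ dimensions. Their mask vanishes on the product grid spanned by $S$, which can have $k^d$ points.

**From the Grid to a Short List.** We add one generic position, at a cost of $2k$ dimensions. Each spurious grid point now imposes one equation. The grid depends on $p\le kd$ real parameters, so at most $p$ spurious points survive.

**From the List to $S$.** We need a data term that equals one at the spurious points and vanishes, together with its gradient, on $S$. Suppose there are $t$ spurious points. An obstruction is a linear dependence among at most $t+k(d+1)$ interpolation conditions.

The coordinate blocks impose $p$ linear equations on such a dependence, which offsets the $p$ parameters of the grid. The $t$ equations of the spurious points offset their $t$ coefficients. After scaling, fewer than $k(d+1)$ parameters remain. Hence $k(d+1)$ generic features exclude every obstruction.

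Lemma 1 then gives a certificate, and the total dimension is $2kd+2k+k(d+1)=3k(d+1)$. Appendix B.2 gives the details.

## 7 Related Works

The closest work is Kalai and Wigderson (2008), and the sum-of-squares mask (4) comes from their construction. They take enough linear positions to rule out spurious points altogether, which costs on the order of $kd$ blocks. We use $O(d)$ blocks and remove the spurious points afterwards.

Vassiliev (1998) proved lower bounds close to $2kd$ for embeddings that remain neighborly under perturbation. Leroux and Rademacher (2022) studied a relaxation restricted to generic configurations. Our lower bounds use the dimension count of Boltyanskii, Ryshkov and Shashkin (1960), together with (T2) and (T3).

The kernel reading (5) is adapted from Shen et al. (2025), and the decomposition (1) resembles their Interaction Lemma, which extends one of Havrilla and Liao (2024). Neither paper considers neighborliness. Dominating a function by a large penalty is also a standard device in optimization. Sanford, Hsu and Telgarsky (2023) used cyclic polytopes to attend to $k$ of finitely many positions in dimension $O(k)$, which is the zero-dimensional case of our question. Amsel, Yehudai and Bruna (2024) studied the head dimension needed for nearest-neighbor retrieval.

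Our genericity arguments are parameter counts of the kind used in Whitney's embedding theorem. The removal of points with an unshared coordinate, in the proof of Theorem 2, is familiar from the theory of superpositions (Sternfeld, 1985).

Amir et al. (2023) showed that $O(kd)$ generic moments distinguish $k$-atomic measures from one another. Theorem 3 distinguishes them from *all* positive measures, so recovery becomes a convex feasibility problem. For that stronger property, the embedding of Kalai and Wigderson gives $O(k^2d)$ moments. In the plane, Eftekhari, Bendory and Tang (2021) use $O(k^2)$ tensor-product measurements.

## 8 Conclusion and Discussion

**Conclusion.** A supporting hyperplane with $k$ contact points is an attention score with $k$ peaks. Building that score from a mask and a data term shows that Perles' number has order $kd$. The same order governs the head dimension needed for kernels with $k$ centers on any compact $d$-manifold.

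**Discussion.** We have not determined $m(k,d)$ exactly. As $k,d\to\infty$ with $d$ a power of two, the ratio $m(k,d)/(kd)$ lies between $2-o(1)$ and $3+o(1)$. Theorem 3 reaches the constant $2$, but it does not supply supporting hyperplanes. The constants in (6) depend on $S$, and we claim neither robustness to noise nor stability in Vassiliev's sense.

## Appendix A. Fundamental Lemmas

The first two lemmas are standard.

**Lemma 2 (Interpolation Lemma).** *At $r$ distinct points, $\Pi_{r-1}$ realizes arbitrary values, and $\Pi_{2r-1}$ realizes arbitrary values and gradients.*

*Proof.* Let $L_i$ be a product of $r-1$ affine functions with $L_i(x_j)=\delta_{ij}$. This proves the first claim. For affine $A$, the polynomial $L_i^2A$ has zero value and gradient at every $x_j\ne x_i$. Its value and gradient at $x_i$ can be prescribed by choosing $A$. ∎

**Lemma 3 (Avoidance Lemma).** *Let $\mathcal X$ be a smooth manifold, possibly of dimension zero, and let $\Theta$ be a finite-dimensional real vector space. Let $E:\mathcal X\times\Theta\to\mathbb R^c$ be smooth, with $E(\xi,\cdot)$ affine and onto for every $\xi$. If $c>\dim\mathcal X$, then for almost every $\theta$ the equation $E(\xi,\theta)=0$ has no solution $\xi$.*

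*Proof.* The map $E$ is a submersion, so $E^{-1}(0)$ is a manifold of dimension $\dim\mathcal X+\dim\Theta-c<\dim\Theta$. Its projection to $\Theta$ has measure zero. ∎

We call a system of $c$ equations *independent* if it satisfies the surjectivity hypothesis of Lemma 3.

**Lemma 4 (Coincidence Lemma).** *Let $\mathcal M\subset\mathbb R^D$ be a smooth $d$-manifold. For almost every $\varphi_1,\dots,\varphi_b\in\Pi_R$, every $T\subset\mathcal M$ with $|T|\le R+1$ satisfies*
$$\sum_{a=1}^b\big(|T|-|\varphi_a(T)|\big)\le d\,|T|.\tag{7}$$

*Proof.* Fix $r\le R+1$. For each $a$, fix a partition of $[r]$ into $n_a$ classes, and suppose $c=\sum_a(r-n_a)>rd$. Let $\mathcal X$ be the $rd$-dimensional manifold of $r$-tuples of distinct points of $\mathcal M$.

Requiring each $\varphi_a$ to be constant on the classes of its partition gives $c$ linear equations. They are independent by Lemma 2, so Lemma 3 excludes all solutions for almost every $\varphi$. There are finitely many choices of $r$ and of partitions. ∎

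## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 1

Let $O$ be the open neighborhood and $Q$ the compact set in condition 2. The set $\{x\in Q\setminus O:G(x)\le0\}$ is compact, and by condition 1 it misses $Z$. Hence $|G|/P$ is bounded on it.

So there is a constant $C'$ such that, at every point, either $G>0$ or $|G|\le C'P$. For $\lambda\ge C'+1$ this gives $F\ge P$, and all zeros of $F$ lie in $Z$. On $Z$ we have $F=G$, which is zero on $S$ by condition 2 and positive on $Z\setminus S$ by condition 1. ∎

### B.2 Proof of the Upper Bound in Theorem 1

Put $K=k(d+1)$ and let $\theta=(g_0,g_1,\dots,g_K)\in(\Pi_{2K-1})^{K+1}$. On $\mathbb R^d$, take the positions
$$\varphi_0(x)=\|x\|^{2K}+g_0(x),\qquad \varphi_a(x)=x_a\quad(a\in[d]),$$
and define
$$\Phi=(\gamma\circ\varphi_0,\ \gamma\circ\varphi_1,\dots,\gamma\circ\varphi_d,\ g_1,\dots,g_K).$$
This polynomial map has $2k(d+1)+K=3k(d+1)$ components. They include $x_1,\dots,x_d$, so it is an embedding. We show that it is $k$-neighborly for almost every $\theta$.

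**Step 1: Patterns.** A *pattern* consists of:

- integers $n_1,\dots,n_d\in[k]$, with sum $p\le kd$;
- disjoint sets $I,J\subseteq\prod_a[n_a]$, where $1\le|I|\le k$ and $I$ projects onto each factor;
- a map $\sigma:J\to I$.

There are finitely many patterns. A *grid* for a pattern is a choice of real numbers $\tau_{a,1}<\dots<\tau_{a,n_a}$ for each $a\in[d]$. The grids form an open subset of $\mathbb R^p$. A grid assigns distinct points $z_i=(\tau_{1,i_1},\dots,\tau_{d,i_d})$ to distinct indices $i$. Consider the equations
$$\varphi_0(z_j)=\varphi_0(z_{\sigma(j)}),\qquad j\in J.\tag{8}$$

Let $1\le|S|\le k$. Every point of $Z_S$ lies in the product grid spanned by $S$ and shares its $\varphi_0$-value with a point of $S$. Thus $S$, together with any set of its spurious points, gives a pattern and a grid satisfying (8). The set $I$ indexes $S$, and $J$ indexes the chosen spurious points.

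**Step 2: There are few spurious points.** If $|J|\le p+1$, then $|I|+|J|\le K+1\le 2K$. By Lemma 2, the values of $g_0$ at these points are arbitrary. Each $j\in J$ occurs in only one equation, so (8) is independent.

Apply Lemma 3 to all patterns with $|J|=p+1$. For almost every $\theta$, every $S$ then satisfies
$$|Z_S\setminus S|\le p\le kd,\qquad\text{hence}\qquad |Z_S|\le K.$$

**Step 3: Excluding linear dependences.** Fix a pattern with $|J|\le p$. Let $W$ be the vector space of tuples
$$\omega=\big((c_i)_{i\in I\cup J},\ (v_i)_{i\in I}\big),\qquad c_i\in\mathbb R,\quad v_i\in\mathbb R^d,$$
that satisfy
$$\sum_{i\in I:\ i_a=l}v_{i,a}=0\qquad(a\in[d],\ l\in[n_a]).\tag{9}$$
These $p$ equations involve pairwise disjoint, nonempty sets of unknowns. Therefore
$$\dim W=|J|+|I|(d+1)-p.$$

For a grid $\tau$ and a unit vector $\omega\in W$, define
$$\Lambda_{\tau,\omega}(u)=\sum_{i\in I\cup J}c_i\,u(z_i)+\sum_{i\in I}\langle v_i,\nabla u(z_i)\rangle.\tag{10}$$
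At most $K$ points occur, so this functional is nonzero on $\Pi_{2K-1}$ by Lemma 2. Consider (8) together with
$$\Lambda_{\tau,\omega}(g_1)=\dots=\Lambda_{\tau,\omega}(g_K)=0.\tag{11}$$
Equations (8) involve only $g_0$, and each equation in (11) involves a different one of $g_1,\dots,g_K$. So these $|J|+K$ equations are independent.

The pairs $(\tau,\omega)$ form a manifold of dimension
$$p+\dim W-1=|J|+|I|(d+1)-1<|J|+K.$$
By Lemma 3, for almost every $\theta$, no such pattern admits a common solution of (8) and (11). Fix a $\theta$ for which this and the conclusion of Step 2 both hold.

**Step 4: The data term.** Let $V\subseteq\Pi_{2K-1}$ be the span of $g_1,\dots,g_K$ and the powers $x_a^e$ with $a\in[d]$ and $0\le e\le 2k-1$. Every element of $V$ is affine in $\Phi$.

Fix $S$, and take the pattern and grid in which $J$ indexes all spurious points. We claim that the map
$$V\to\mathbb R^{Z_S}\times(\mathbb R^d)^S,\qquad u\mapsto\big(u|_{Z_S},\ \nabla u|_S\big)$$
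is onto.

Otherwise some functional of the form (10), with a unit coefficient vector $\omega$, annihilates $V$. Fix $a$ and $l$. By Lemma 2, there is a polynomial in $x_a$ of degree at most $2k-1$ that vanishes at all nodes $\tau_{a,l'}$ and has derivative $\delta_{ll'}$ there. This polynomial vanishes on $Z_S$, and applying the functional to it gives (9). Thus $\omega\in W$, and both (8) and (11) hold. This contradicts Step 3 and proves the claim.

We can therefore choose $G\in V$ with
$$G=0\text{ and }\nabla G=0\text{ on }S,\qquad G=1\text{ on }Z_S\setminus S.$$

**Step 5: Masking.** Near $s\in S$ we have $|G(x)|\le C\|x-s\|^2$. Since each $p_a$ has simple roots, we also have
$$P_S(x)\ge\sum_{a=1}^dp_a(x_a)^2\ge c\|x-s\|^2$$
near $s$.

For large $\|x\|$ we have $P_S(x)\ge p_0(\varphi_0(x))^2\ge c\|x\|^{4K}$, whereas $\deg G<2K$. Both conditions of Lemma 1 hold, so $\lambda P_S+G$ is a certificate for $S$ when $\lambda$ is large. ∎

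### B.3 Proof of Theorem 2

**Part (a).** Choose $\varphi=(\varphi_1,\dots,\varphi_{2d+1})$ so that (7) holds whenever $|T|\le2k$. We may also assume that $\varphi$ is an immersion. Indeed, the equations $d\varphi_a(v)=0$ are $2d+1$ independent equations on the unit tangent bundle, which has dimension $2d-1$, so Lemma 3 applies.

*The mask has few zeros.* Suppose $S\subset T\subseteq Z_S$ with $|T|=2|S|$. Since $\varphi_a(T)=\varphi_a(S)$, the left side of (7) is at least $(2d+1)|S|>d|T|$, a contradiction. Hence $|Z_S|<2|S|$. Taking $|S|=1$ shows that $\varphi$ is injective. Thus $\varphi$ and $\Phi$ are smooth embeddings.

*Every function on $Z_S$ is additive.* Every nonempty $T\subseteq Z_S$ contains a point $x$ such that, for some $a$, no other point of $T$ has the value $\varphi_a(x)$. Otherwise $|\varphi_a(T)|\le|T|/2$ for all $a$, and the left side of (7) would be at least $(2d+1)|T|/2>d|T|$.

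By induction on $|T|$, every function on $T$ has the form $\sum_af_a\circ\varphi_a$. For the inductive step, represent the function on $T\setminus\{x\}$ and then adjust $f_a$ at the unshared value $\varphi_a(x)$.

*The data term.* Choose $f_a:\varphi_a(S)\to\mathbb R$ so that $\sum_af_a\circ\varphi_a$ is zero on $S$ and one on $Z_S\setminus S$. By Lemma 2, extend each $f_a$ to a polynomial of degree at most $2k-1$ whose derivative vanishes on $\varphi_a(S)$. Then $G=\sum_af_a\circ\varphi_a$ is affine in $\Phi$. Near $s\in S$,
$$|G(x)|\le\sum_a\big|f_a(\varphi_a(x))-f_a(\varphi_a(s))\big|\le C\|\varphi(x)-\varphi(s)\|^2.$$
Because the roots of each $p_a$ are simple, $P_S(x)$ is comparable to $\|\varphi(x)-\varphi(s)\|^2$ near $s$. Lemma 1 now gives a certificate $F\ge P_S$.

Since $\varphi$ is an immersion, $F(x)$ is comparable to $\|x-s\|^2$ near each $s\in S$. Away from $S$, it is continuous and positive on a compact set. This proves (6).

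**Part (b).** Take the positions from (T1). Continuous functions separate points, so $\varphi$ is injective and $|Z_S|\le k^{2d+1}$. Every function on the finite set $Z_S$ extends continuously to $\mathcal M$, and is therefore additive by (T1).

The construction of the data term in part (a), and its comparison with $P_S$, used only the continuity of $\varphi$. Lemma 1 again gives a certificate. Finally, $\Phi$ is a continuous injection of a compact space, hence an embedding. ∎

### B.4 Proof of the Upper Bound in Theorem 3

Let $K=k(d+1)$. For $\varphi_a,w_a\in\Pi_K$, define
$$U=\big(w_a\,\varphi_a^{\,e}\big)_{a\in[d+1],\ 0\le e\le2k}.$$

**Choice of the polynomials.** Fix $1\le r\le K$, and for each $a$ fix a partition of $[r]$ into $n_a$ classes. Let $\mathcal X$ consist of $r$ distinct points $x_i\in\mathcal M$ together with a unit vector $(c_i)\in\mathbb R^r$ that has no zero entry. Then $\dim\mathcal X=r(d+1)-1$.

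For each $a$, impose on every class $B$ of its partition the conditions
$$\varphi_a\text{ is constant on }\{x_i:i\in B\},\qquad \sum_{i\in B}c_i\,w_a(x_i)=0.\tag{12}$$
These are $r-n_a$ equations on $\varphi_a$ and $n_a$ equations on $w_a$, for a total of $r(d+1)$. They are independent by Lemma 2, since the classes are disjoint and every $c_i\ne0$.

By Lemma 3, almost every $(\varphi,w)$ admits no solution of (12) for any $r$ and any partitions. Positivity of all $w_a$ on the compact set $\mathcal M$ is a nonempty open condition. We may therefore fix $(\varphi,w)$ so that every $w_a>0$ on $\mathcal M$, the system (12) never has a solution, and (7) holds for $|T|\le K+1$.

**Identification.** Let $\mu$ have support $S$ with $|S|\le k$, and let $\nu\ge0$ have the same moments. If $\mu=0$, then $\int w_1\,d\nu=0$ and so $\nu=0$. Otherwise, for every $a$,
$$\int w_a\,p_a(\varphi_a)^2\,d\nu=\int w_a\,p_a(\varphi_a)^2\,d\mu=0.$$
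Hence $\nu$ is concentrated on $Z_S$.

Suppose there were $t=d|S|+1$ spurious points. Applying (7) to these points together with $S$ would give $(d+1)t\le d(|S|+t)$, which is false. Thus $|Z_S|\le K$.

If $\nu\ne\mu$, write $\nu-\mu=\sum_{i\le r}c_i\delta_{x_i}$ with distinct $x_i\in Z_S$ and all $c_i\ne0$. Each $\varphi_a$ takes at most $k$ values on these points, and we partition $[r]$ by those values. Integrating $w_aL(\varphi_a)$ against $\nu-\mu$, for each Lagrange polynomial $L$ on those values, gives (12). After normalizing $(c_i)$, this contradicts our choice of $(\varphi,w)$. ∎

### B.5 Proof of the Lower Bounds in Theorems 1 and 3

**Neighborly maps are identifying.** If $\Phi$ is $k$-neighborly, then $U=(1,\Phi)$ is $k$-identifying. A certificate for the support $S$ of $\mu$ forces $\nu$ to be concentrated on $S$. A certificate for $S\setminus\{s\}$ then determines the mass at $s$. When either set is empty, the constant function $1$ takes the place of its certificate.

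It therefore suffices to bound $N$ for a $k$-identifying map $U$, and then set $N=m+1$ for Theorem 1.

**Linear independence.** The images under $U$ of any $2k+1$ distinct points are linearly independent. Otherwise, the positive and negative parts of a dependence would be distinct nonnegative measures with equal moments, and one of them would have at most $k$ atoms.

**All dimensions.** Take disjoint open coordinate balls $B_1,\dots,B_k$ and a point $y$ outside them. Consider the continuous map
$$(x_1,\dots,x_k,c_0,\dots,c_k)\mapsto c_0U(y)+\sum_{j=1}^kc_jU(x_j),\qquad x_j\in B_j,\quad c_0,\dots,c_k>0.$$
Two parameter choices involve at most $2k+1$ points in total, so the map is injective. Invariance of domain gives $N\ge k(d+1)+1$.

**Powers of two.** Restrict $U$ to a chart and apply (T2) with $r=2k+1$. Since $\alpha(2k+1)=\alpha(k)+1$, we get
$$N\ge 2kd-(d-1)\alpha(k)+1.$$

**A manifold for each $d\ge2$.** Write $d-1=\sum_i2^{e_i}$ in binary, and set
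$$\mathcal M_0=\prod_i\mathbb{RP}^{2^{e_i}},\qquad \mathcal M=\mathcal M_0\times S^1.$$
Fix distinct $t_1,\dots,t_k\in S^1$. Since $U$ is $k$-identifying, the map $(x_1,\dots,x_k)\mapsto\sum_jU(x_j,t_j)$ embeds $\mathcal M_0^k$ in $\mathbb R^N$.

The total dual Stiefel–Whitney class of $\mathbb{RP}^{2^e}$ is $1+u+\dots+u^{2^e-1}$, where $u$ generates its first cohomology mod $2$. By the product formula, $\bar w_j(\mathcal M_0^k)\ne0$ for $j=k(d-1-\alpha(d-1))$. Now (T3) and $\alpha(d-1)\le\log_2d$ give
$$N\ge k(d-1)+j\ge 2kd-k(2+\log_2d).\qquad∎$$
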